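\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\St}{\mathbb S}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\tst}{\mathsf{test}}
\newcommand{\rst}{\mathsf{reset}}

\begin{document}

\begin{frontmatter}

\title{Non-existence of computable finite-letter or single-limit characterizations for the capacity of one finite state channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agarwal proved that no finite-letter characterization (FLC) gives the capacities of all the channels in a certain infinite family of finite state machine channels (FSMCs). In the same setting (known initial state, no feedback, vanishing error), we construct one FSMC, with binary input, binary output and rational transition probabilities, whose capacity is not given by any FLC with computable coefficients. This capacity is not the supremum of a computable sequence of FLCs, which excludes finite auxiliary alphabets without cardinality bounds. It is not the limit of a computable sequence of FLCs with non-strict inequalities, which excludes the usual multi-letter formulas. In fact, the capacities of rational FSMCs are exactly the non-negative reals which are upper limits of computable sequences of rationals. For a nine-state family with one real parameter, formulas of all these kinds fail without any computability assumption, and cannot even keep their error below half a bit. An infimum of suprema of FLCs, on the other hand, always suffices. The channels in the negative results are not indecomposable.
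\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we ask how far the notion of a capacity formula must be widened before every finite state machine channel (FSMC) has one. Throughout, the initial state is known, there is no feedback, and the error probability is required to vanish.

Agarwal \cite{Ag} defined a finite-letter characterization (FLC) to be an optimization problem built from conditional mutual informations of finitely many random variables on fixed finite alphabets, under polynomial constraints. He proved that no FLC is correct for all the members of an infinite family of FSMCs with $10$ inputs, $2$ outputs and $62$ states. The proof rests on the theorem of Elkouss and P\'erez-Garc\'{\i}a \cite{EG} that no algorithm approximates capacity on this family. Boche, Schaefer and Poor \cite{BSP} reached a conclusion of the same kind for the class of channels with two inputs, two outputs and two states. They also note that it is unclear whether the capacity of an individual computable channel is a computable number. Related results for feedback capacity are in \cite{GBSP,Maj}.

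These results leave three ways out. The formula could be tailored to the channel. Its auxiliary alphabets could be left unbounded; Li \cite{Li} points out that fixed alphabets are crucial to the argument of \cite{Ag}. Or one could pass to a limit; indeed, the capacity of each channel in \cite{EG} is $\lim_n\frac1n\max I(X^n;Y^n)$. In Section \ref{sec:def} we define \emph{sup--inf characterizations}, which include FLCs, FLCs with finite but unbounded alphabets, and such limits. Section \ref{sec:obs} proves two restrictions on their values. Section \ref{sec:chan} constructs channels whose capacities can be found exactly. In Section \ref{sec:main} we prove the following.
\begin{itemize}
\item There is a single rational FSMC with binary input and output whose capacity is not given by any computable sup--inf characterization (Theorem \ref{thm:single}). In particular, the family in Agarwal's theorem can be replaced by one channel, and the question in \cite{BSP} has a negative answer.
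\item There is a family with one real parameter, $5$ inputs, $2$ outputs and $9$ states on which every sup--inf characterization, computable or not, errs by at least half a bit at a dense set of parameters (Theorem \ref{thm:nine}).
\item These results are sharp. With the supremum and the infimum in the opposite order, a computable characterization always exists. The capacities of rational FSMCs are exactly the non-negative reals which are upper limits of computable sequences of rationals (Theorems \ref{thm:real} and \ref{thm:sharp}).
\end{itemize}
Only the sharpness statement uses the auxiliary coding lemma proved in \ref{app}.

Several ideas are borrowed. Letting a resettable probabilistic automaton switch between a noiseless channel and a useless one is from \cite{EG}. Amplifying a small advantage by a repeated race between hidden branches is from Gimbert and Oualhadj \cite{GO}. Turning weighted automata into probabilistic ones by scaling goes back to Turakainen \cite{Tur}, and encoding Diophantine equations in them is classical. The closest result in automata theory that we know of is that isolation of a cut-point is $\Sigma^0_2$-complete \cite{CSV}; it concerns a decision problem, and not the value attached to one automaton. O-minimality is used to exclude capacity formulas for a different channel in \cite{MIMO}. The ingredient which we add is a risk of permanent failure that is tied to the rate, so that the requirement of vanishing error itself takes an upper limit.

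\section{FLCs and sup--inf characterizations}\label{sec:def}

An FSMC $W$ has finite input, output and state spaces $\X,\Y,\St$ and a fixed initial state. In state $s$ and on input $x$, it outputs $y$ and moves to $s'$ with probability $W(y,s'|x,s)$. It is \emph{rational} if all these probabilities are rational. We write $S_t$ for the state after $t$ inputs. Logarithms are to base $2$.

For $0<\epsilon<1$, let $M^*(n,\epsilon)$ be the largest number of messages of a code of length $n$ with average error probability at most $\epsilon$. It is non-decreasing in $n$, since codewords can be padded, and it is at most $|\Y|^n/(1-\epsilon)$. The capacity is
\[
C(W)=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\frac1n\log M^*(n,\epsilon).
\]

An \emph{FLC} involves a rate $R$ and the joint distribution $\pi$ of finitely many random variables on specified finite alphabets. It has two parts.
\begin{enumerate}
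\item Representation: finitely many inequalities
\[
\beta R+\beta_0+\sum_{v\ge1}\beta_v\,I(U_v;V_v|Z_v)\le0,
\]
where the sum is finite and $U_v,V_v,Z_v$ are tuples of the random variables.
\item Constraints: finitely many inequalities $g(\pi,W)\le0$, where $g$ is a polynomial in the entries of $\pi$ and $W$.
\end{enumerate}
The coefficients are real numbers, and any of the inequalities may be strict. An equation is a pair of inequalities. The FLC is \emph{closed} if no inequality is strict, and \emph{computable} if its coefficients are computable. The \emph{value} $F(W)$ of an FLC $F$ is the supremum of those $R\in[0,\log|\Y|]$ which are feasible together with some $\pi$, and is $0$ if there are none. Every point-to-point FLC in the sense of \cite{Ag} is a computable FLC in this sense. If it is admissible for a family, in the language of \cite{Ag}, then $F(W)=C(W)$ on that family.

A \emph{sup--inf characterization} is an expression
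\[
\Phi(W)=\sup_{k\ge1}\ \inf_{m\ge1}F_{k,m}(W),
\]
where the $F_{k,m}$ are closed FLCs. The number of random variables and their alphabets may depend on $k$ and $m$. It is \emph{computable} if an algorithm produces $F_{k,m}$ from $(k,m)$, with the coefficients given by programs. The following are special cases, and each is computable when the FLCs in it are generated by an algorithm.
\begin{itemize}
\item Any FLC. Replace each strict inequality $g<0$ by $g+1/k\le0$, and take the supremum over $k$.
\item The supremum of countably many FLCs. This includes an FLC whose auxiliary alphabets range over all finite sets.
\item The infimum, lower limit or limit of a sequence $F_n$ of closed FLCs, because $\liminf_nF_n=\sup_k\inf_mF_{k+m}$. An example is $F_n=\frac1n\max I(X^n;Y^n)$, since the $n$-letter transition probabilities are polynomials in $W$.
\end{itemize}

\section{Two restrictions on sup--inf characterizations}\label{sec:obs}

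A set is $\Sigma^0_2$ if membership in it has the form $\exists i\,\forall j$ followed by a decidable condition. Equivalently, it is computably enumerable (c.e.) relative to the halting problem \cite{Soare}.

\begin{lem}\label{lem:eff}
If $W$ is rational and $\Phi$ is a computable sup--inf characterization, then $\{r\in\mathbb Q:r<\Phi(W)\}$ is $\Sigma^0_2$.
\end{lem}
\begin{proof}
Write the inequalities of $F_{k,m}$ at $W$ as $g_i(R,\pi)\le0$. The $g_i$ are continuous, so the feasible set is compact. For a rational $r'>0$, it follows that $F_{k,m}(W)\ge r'$ if and only if
\[
\min_{0\le R\le\log|\Y|,\ \pi}\ \max\{r'-R,\ g_1(R,\pi),\ g_2(R,\pi),\ldots\}\le0 .
\]
Polynomials and entropies have computable moduli of continuity on this domain. Hence a grid search computes the minimum to any accuracy, uniformly in $k,m,r'$. The displayed condition therefore has the form $\forall j$ followed by a decidable condition. For $r\ge0$, we have $r<\Phi(W)$ if and only if there are $k$ and a rational $r'>r$ such that $F_{k,m}(W)\ge r'$ for all $m$. All negative rationals belong to the set.
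\end{proof}

\begin{lem}\label{lem:top}
Let the transition probabilities of $W_\theta$ be polynomials in $\theta$, where $\theta$ ranges over an open interval $J$. Let $\Phi$ be any sup--inf characterization. If $\{\theta\in J:\Phi(W_\theta)>\frac12\}$ has Lebesgue measure zero, then it is meagre.
\end{lem}
\begin{proof}
The set equals $\bigcup_{k,j}\bigcap_mE_{k,j,m}$, where
\[
E_{k,j,m}=\{\theta\in J:F_{k,m}(W_\theta)\ge\tfrac12+\tfrac1j\}.
\]
Each $E_{k,j,m}$ is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem \cite{Wil} this structure is o-minimal, that is, every such subset of $\mathbb R$ is a finite union of points and intervals. So $E_{k,j,m}$ differs from its closure by a finite set. The closed set $\bigcap_m\overline{E_{k,j,m}}$ then differs from the null set $\bigcap_mE_{k,j,m}$ by a countable set. It is thus a closed null set, and so it is nowhere dense.
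\end{proof}

Following \cite{ZW}, call a real number a \emph{$\Pi_2$ real} if it is the upper limit of a computable sequence of rationals. The next two facts are standard, and we include the short proofs.

\begin{lem}\label{lem:num}
(a) If $a_k\downarrow\alpha\ge0$ and $\{(k,r):r\in\mathbb Q,\ r<a_k\}$ is c.e., then $\alpha$ is a $\Pi_2$ real.

(b) There is a $\Pi_2$ real $\alpha^*\in[0,1]$ for which $\{r\in\mathbb Q:r<\alpha^*\}$ is not $\Sigma^0_2$.
\end{lem}
\begin{proof}
(a) Enumerate without repetition the pairs of integers $(k,j)$ with $j\ge-1$ and $j2^{-k}<a_k$, and write down $j2^{-k}$ for each pair. Each $k$ contributes finitely many terms. They are all below $a_k$, and the largest is within $2^{-k}$ of $a_k$. So the upper limit is $\alpha$.

(b) Let $D_e$ be the $e$-th c.e. set. The set $\mathrm{Inf}=\{e:|D_e|=\infty\}$ is $\Pi^0_2$-complete, and hence is not decidable relative to the halting problem \cite{Soare}. Put $\alpha^*=\sum_{e\in\mathrm{Inf}}4^{-e-1}$. Part (a), with $a_k=\sum_{e:|D_e|\ge k}4^{-e-1}$, gives a computable sequence of rationals $\alpha_k$ with upper limit $\alpha^*$. The set $\{r\in\mathbb Q:r>\alpha^*\}$ is $\Sigma^0_2$, since $r>\alpha^*$ means that some rational $r'<r$ bounds all $\alpha_k$ from some index on. If $\{r\in\mathbb Q:r<\alpha^*\}$ were also $\Sigma^0_2$, we could approximate $\alpha^*$ to any accuracy relative to the halting problem. Its base-$4$ digits are all $0$ or $1$, so such approximations determine them. This would decide $\mathrm{Inf}$ relative to the halting problem.
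\end{proof}

\section{A class of FSMCs with known capacities}\label{sec:chan}

A \emph{weighted automaton} of dimension $d$ over a finite alphabet $\Sigma$ is a function
\[
w=w_1\cdots w_n\ \longmapsto\ \mathbf i\,A_{w_1}\cdots A_{w_n}\,\mathbf t ,
\]
where the row vector $\mathbf i$, the $d\times d$ matrices $A_x$ and the column vector $\mathbf t$ have non-negative entries. Sums and products of weighted automata are weighted automata, by direct sums and Kronecker products.

Let $p,q,f,h$ be weighted automata over $\Sigma$. With the convention $\inf\emptyset=\infty$, put
\begin{equation}\label{eq:rho}
\rho=\sup_{\zeta>0}\ \inf\Big\{\frac{f(w)}{p(w)-q(w)}:\ p(w)>q(w),\ \ \frac{h(w)}{p(w)-q(w)}\le\zeta\Big\}.
\end{equation}
Let $\Y\subseteq\Sigma$ with $|\Y|\ge2$. We construct an FSMC with output space $\Y$ and input space $\Sigma\cup\{\nxt,\tst,\rst\}$.

\emph{States.} There are four special states, $\wait$, $\on$, $\off$ and $\dead$. The initial state is $\wait$. The remaining states, called working states, form five disjoint modules $P,F,H,Q_1,Q_2$. These are copies of the index sets of the automata $p,f,h,q,q$, in this order. The module $P$ has type $0$, the modules $F,Q_1$ have type $1$, and the modules $H,Q_2$ have type $2$. Define vectors on the working states by
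\[
\nu_0=\lambda(\mathbf i_P+\mathbf i_F+\mathbf i_H),\qquad\nu_1=\lambda\mathbf i_{Q_1},\qquad\nu_2=\lambda\mathbf i_{Q_2}.
\]
Here $\lambda>0$ is a rational number so small that the mass of $\nu_0+\nu_1+\nu_2$, the row sums of all the $\lambda A_x$, and the entries of all the $\lambda\mathbf t$ are at most $1$. To \emph{go to} a sub-probability vector means to choose a working state according to it, and to move to $\wait$ with the remaining probability. To \emph{restart} means to go to $\nu_0+\nu_2$.

\emph{Transitions.} Below, $i$ is a working state, $j$ is the type of its module, and $A_x,\mathbf t$ belong to that module. States which are not mentioned do not move.
\begin{itemize}
\item On $x\in\Sigma$, the state $i$ goes to row $i$ of $\lambda A_x$.
\item On $\nxt$, the state $i$ goes to $\lambda\mathbf t_i\,\nu_j$.
\item On $\tst$, with probability $\lambda\mathbf t_i$ the state $i$ moves to $\on$, $\off$ or $\dead$, according as $j=0$, $1$ or $2$. Otherwise it restarts. The state $\wait$ also restarts.
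\item On $\rst$, every state except $\dead$ moves to $\wait$.
\end{itemize}

\emph{Outputs.} If the current state is $\on$ and the input lies in $\Y$, the output equals the input. In all other cases the output is uniform on $\Y$ and independent of everything else.

The channel is rational if the four automata have rational entries.

\begin{lem}\label{lem:cap}
The capacity of this channel is $\dfrac{\log|\Y|}{1+\rho}$, which is read as $0$ if $\rho=\infty$.
\end{lem}
\begin{proof}
\emph{Rounds.} A round is a word $w^{(1)}\,\nxt\,w^{(2)}\,\nxt\cdots w^{(N)}\,\tst$, where $N\ge1$ and $w^{(l)}\in\Sigma^*$. After a restart, the distribution on the working states is $a\nu_0+r\nu_1+z\nu_2$ with $(a,r,z)=(1,0,1)$. Reading $w\,\nxt$ preserves this form, and acts on the coefficients by
\begin{equation}\label{eq:step}
(a,r,z)\longmapsto\lambda^{|w|+2}\big(p(w)a,\ \ q(w)r+f(w)a,\ \ q(w)z+h(w)a\big).
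\end{equation}
If $w\,\tst$ is read instead, the three numbers on the right are the probabilities of entering $\on$, $\off$ and $\dead$. With the remaining probability the channel restarts.

For a word $v$ without $\rst$, let $\on(v)$, $\off(v)$, $\dead(v)$ be the probabilities of being in these states after reading $v$ from $\wait$. Nothing happens before the first $\tst$, and these three states are entered only on $\tst$. So this triple is a non-negative linear combination of the triples produced by complete rounds.

\emph{Achievability.} Assume $\rho<\infty$, and put $\gamma=1/(1+\rho)$. We claim that for each $\xi>0$ there is a word $v$ without $\rst$ such that
\begin{equation}\label{eq:goodword}
\on(v)\ge\gamma-\xi,\qquad\dead(v)\le\xi .
\end{equation}
Given $\zeta>0$, choose by \eqref{eq:rho} a word $w$ at which $p>q$, $f/(p-q)\le\rho+\zeta$ and $h/(p-q)\le\zeta$. Under \eqref{eq:step}, $a$ stays positive and
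\[
\Big(\frac ra,\frac za\Big)\longmapsto\frac qp\Big(\frac ra,\frac za\Big)+\Big(\frac fp,\frac hp\Big).
\]
This is a contraction with fixed point $(f,h)/(p-q)$. So a round with sufficiently many copies of $w$ ends with $a>0$, $r/a\le\rho+2\zeta$ and $z/a\le2\zeta$. Let $v$ be $\tst$ followed by many copies of this round. As the number of copies grows, $\on(v)\to a/(a+r+z)\ge1/(1+\rho+4\zeta)$ and $\dead(v)\to z/(a+r+z)\le2\zeta$. This proves the claim.

Fix $\epsilon\in(0,1)$ and $0<\delta<\gamma/2$. For an integer $K$, take $v$ as in \eqref{eq:goodword} with $\xi=K^{-2}$. A codeword consists of $K$ epochs. Each epoch is $\rst$, then $v$, then a data block of $L$ letters from $\Y$. Until $\dead$ is entered, the outcomes of the copies of $v$ are independent trials, and a trial which ends in $\on$ delivers its data block without error. The probability of ever entering $\dead$ is at most $1/K$. By Chebyshev's inequality we can therefore fix $K$ so that, for every $L$, at least $(\gamma-\delta)K$ blocks are delivered with probability at least $1-\epsilon/2$.

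Choose $\lfloor|\Y|^{(\gamma-2\delta)KL}\rfloor$ codewords with independent uniform data. The decoder looks for a unique codeword which agrees with the output on at least $(\gamma-\delta)K$ whole data blocks. The expected error probability is at most $\epsilon/2+2^K|\Y|^{-\delta KL}$. The length is $K(1+|v|+L)$. Letting $L\to\infty$ and using the monotonicity of $M^*$, we get $\liminf_n\frac1n\log M^*(n,\epsilon)\ge(\gamma-2\delta)\log|\Y|$. Hence $C\ge\gamma\log|\Y|$.

\emph{Converse.} We may assume $\rho>0$. Fix $0<\mu<\rho$ and $\delta>0$, and now put $\gamma=1/(1+\mu)$. Choose $\zeta\in(0,1]$ for which the infimum in \eqref{eq:rho} exceeds $\mu$, and put $\Lambda=\mu/\zeta$. Then
\[
f(w)+\Lambda h(w)\ge\mu\,(p(w)-q(w))\qquad\text{for all }w .
\]
Indeed, this is trivial if $p\le q$, and otherwise $f\ge\mu(p-q)$ or $h>\zeta(p-q)$.

The inequality $r+\Lambda z\ge\mu a$ holds at $(1,0,1)$. It is preserved by \eqref{eq:step}, because
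\[
q\,(r+\Lambda z)+(f+\Lambda h)\,a\ \ge\ \mu qa+\mu(p-q)a=\mu pa .
\]
Hence $\off(v)+\Lambda\,\dead(v)\ge\mu\,\on(v)$ for every $v$ without $\rst$. Since $\off(v)\le1-\on(v)$, we obtain
\begin{equation}\label{eq:risk}
\on(v)>\gamma+\delta\quad\Longrightarrow\quad\dead(v)\ge\delta/\Lambda .
\end{equation}

Fix an input $x_1\cdots x_n$, and let $N$ be the number of $t\in\{0,\ldots,n-1\}$ with $S_t=\on$. We claim that
\begin{equation}\label{eq:few}
\Pr\big(N\le(\gamma+2\delta)n\big)\ \ge\ \kappa:=\frac{\delta}{\gamma+2\delta}\,\min\Big\{1,\frac\delta\Lambda\Big\}.
\end{equation}
Let $v_t$ be the part of $x_1\cdots x_t$ after its last $\rst$, or the whole of it if there is none. Then $\Pr(S_t=\on)\le\on(v_t)$. If $\on(v_t)\le\gamma+\delta$ for all $t<n$, Markov's inequality gives \eqref{eq:few}.

Otherwise let $\tau$ be the first time with $\on(v_\tau)>\gamma+\delta$, and put $\tau_0=\tau-|v_\tau|$. Let $N'$ be the number of $t<\tau_0$ with $S_t=\on$. By Markov's inequality, $N'\le(\gamma+2\delta)n$ with probability at least $\delta/(\gamma+2\delta)$. The state $S_{\tau_0}$ is $\wait$ or $\dead$. So by \eqref{eq:risk}, given any history up to time $\tau_0$, we have $S_\tau=\dead$ with probability at least $\min\{1,\delta/\Lambda\}$. When this happens $N=N'$, because $\on$ is left only on $\rst$ and $\dead$ is never left. This proves \eqref{eq:few}.

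Given the input and the state sequence, each output word has probability at most $|\Y|^{N-n}$. Consider a code with $M$ messages. Its decoding sets are disjoint, so the probability that decoding is correct and $N\le(\gamma+2\delta)n$ is at most $|\Y|^{(\gamma+2\delta)n}/M$. By \eqref{eq:few}, its error probability is at least $\kappa-|\Y|^{(\gamma+2\delta)n}/M$. Thus
\[
M^*(n,\kappa/2)\le(2/\kappa)\,|\Y|^{(\gamma+2\delta)n}
\]
for all $n$, and $C\le(\gamma+2\delta)\log|\Y|$. Let $\delta\downarrow0$ and $\mu\uparrow\rho$.
\end{proof}

\section{Non-existence of sup--inf characterizations}\label{sec:main}

\subsection{A single channel}

\begin{thm}\label{thm:real}
For each integer $b\ge1$ there are finite sets $\X,\Y,\St$, with $|\Y|=2^b$, such that every $\Pi_2$ real in $[0,b]$ is the capacity of a rational FSMC with these spaces.
\end{thm}
\begin{proof}
We use the Davis--Putnam--Robinson--Matiyasevich theorem in its universal form \cite{Mat}. There is an integer polynomial $D(e,k,m,z_1,\ldots,z_l)$ such that every c.e. subset of $\mathbb N^2$ equals
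\[
\{(k,m):\ D(e,k,m,z)=0\text{ for some }z\in\mathbb N^l\}
\]
for some $e\in\mathbb N$. Here $\mathbb N$ includes $0$.

Let $\alpha=\limsup_k\alpha_k\in[0,b]$, where $(\alpha_k)$ is a computable sequence of rationals. Truncating $\alpha_k$ to the interval $[2^{-k},b]$ does not change the upper limit, so assume this has been done. Put $m_k=\lfloor2^k(b/\alpha_k-1)\rfloor\in\mathbb N$. Then $\liminf_km_k2^{-k}=b/\alpha-1$, which is $\infty$ if $\alpha=0$. Choose $e$ for the set $\{(k,m_k):k\in\mathbb N\}$.

Let $\Sigma\supseteq\Y$ have at least $l+2$ letters. Regard $k,m,z_1,\ldots,z_l$ as the numbers of occurrences of $l+2$ distinct letters in a word. Each of these is a weighted automaton: take $\mathbf i=(1,0)$, $\mathbf t=(0,1)^T$, the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ for the counted letter, and the identity for the others. Non-negative constants and $2^{-k}$ are weighted automata of dimension $1$. Define
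\[
p-q=1-D^2,\qquad f=m2^{-k},\qquad h=2^{-k},
\]
where $p$ and $q$ are fixed polynomials in $e,k,m,z$ with non-negative integer coefficients. These four functions are weighted automata with rational entries, and their dimensions do not depend on $e$.

We have $p>q$ exactly when $D=0$, and then $p-q=1$ and $m=m_k$. Every value of $k$ occurs in this way. So \eqref{eq:rho} gives $\rho=\liminf_km_k2^{-k}=b/\alpha-1$. By Lemma \ref{lem:cap} the capacity is $\alpha$.
\end{proof}

\begin{thm}\label{thm:single}
There is a rational FSMC $W^*$ with binary input and binary output such that $\Phi(W^*)\ne C(W^*)$ for every computable sup--inf characterization $\Phi$. In particular, the family $\{W^*\}$ has no admissible FLC in the sense of \cite{Ag}, and $C(W^*)$ is not the limit of any computable sequence of reals.
\end{thm}
\begin{proof}
By Theorem \ref{thm:real}, the number $\alpha^*$ of Lemma \ref{lem:num} is the capacity of a rational FSMC $W$ with binary output. Fix a map from some $\{0,1\}^c$ onto its input space. The channel $W^*$ stores input bits in its state and outputs $0$ until it receives the $c$-th bit. It then performs one step of $W$ on the corresponding letter, and clears its store. For $0\le j<c$, codes of length $cn+j$ for $W^*$ are equivalent to codes of length $n$ for $W$. So $C(W^*)=\alpha^*/c$, and $\{r\in\mathbb Q:r<C(W^*)\}$ is not $\Sigma^0_2$. Now apply Lemma \ref{lem:eff}. For the last assertion, a computable sequence $(c_n)$ gives the closed FLCs $R\le c_n$.
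\end{proof}

\subsection{A family with nine states}

Computability cannot be dropped from Theorem \ref{thm:single}, since $R\le C(W^*)$ is an FLC. For a family with a real parameter it can be dropped.

\begin{thm}\label{thm:nine}
There are FSMCs $W_\theta$, $0\le\theta\le1$, with $5$ inputs, $2$ outputs and $9$ states, whose transition probabilities are rational polynomials in $\theta$, with the following properties.

(a) The capacity $C(W_\theta)$ is $1$ on a dense $G_\delta$ set of measure zero, and is $0$ elsewhere.

(b) For every sup--inf characterization $\Phi$, computable or not, every non-empty open interval $J\subset[0,1]$ contains a $\theta$ with $|\Phi(W_\theta)-C(W_\theta)|\ge\frac12$.
\end{thm}
\begin{proof}
Let $\Sigma=\Y=\{0,1\}$. Define $u(w)$ to be $0$ on the empty word, and let $u(wx)=(u(w)+x)/2$. On words of length $n$ it takes exactly the values $j2^{-n}$, $0\le j<2^n$. When a letter $x$ is appended, the row vector $\big((1-u)^2,\,2u(1-u),\,u^2\big)$ is multiplied by $A_x$, where
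\[
A_0=\frac14\begin{pmatrix}4&0&0\\2&2&0\\1&2&1\end{pmatrix},\qquad
A_1=\frac14\begin{pmatrix}1&2&1\\0&2&2\\0&0&4\end{pmatrix}.
\]
The product of this vector with the non-negative column $\big(1-\theta^2,\ 1+\theta(1-\theta),\ 1-(1-\theta)^2\big)^T$ is $1-(u-\theta)^2$. Therefore
\[
p(w)=16^{|w|}\big(1-(u(w)-\theta)^2\big)+2^{|w|},\qquad q(w)=16^{|w|},\qquad h(w)=1
\]
are weighted automata of dimensions $4$, $1$ and $1$. Take $f=0$, with an empty module $F$. Let $W_\theta$ be the channel of Section \ref{sec:chan}, with one value of $\lambda$ for all $\theta$. The module $Q_1$ and the state $\off$ cannot be reached, and we delete them. This leaves $4+1+1+3=9$ states.

By \eqref{eq:rho}, $\rho=0$ if $p-q$ is unbounded above, and $\rho=\infty$ otherwise. By Lemma \ref{lem:cap}, $C(W_\theta)$ is the indicator function of
\[
E=\Big\{\theta:\ \sup_w\big(2^{|w|}-16^{|w|}(u(w)-\theta)^2\big)=\infty\Big\}.
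\]
For each integer $N$ the condition $\sup_w(\cdots)>N$ is open, so $E$ is a $G_\delta$ set. It contains every dyadic rational in $[0,1)$, so it is dense. If $\theta\in E$, then for infinitely many $n$ it lies within $2^{-3n/2}$ of one of the points $j2^{-n}$, $0\le j<2^n$. For a given $n$, such $\theta$ form a set of measure at most $2\cdot2^{-n/2}$. By the Borel--Cantelli lemma, $E$ is null. This proves (a).

If $|\Phi(W_\theta)-C(W_\theta)|<\frac12$ throughout $J$, then $\{\theta\in J:\Phi(W_\theta)>\frac12\}=E\cap J$. This set is null, so it is meagre by Lemma \ref{lem:top}. It is also a dense $G_\delta$ subset of $J$, which contradicts Baire's theorem.
\end{proof}

\subsection{Sharpness}

The constant $\frac12$ in Theorem \ref{thm:nine} cannot be increased, as $\Phi\equiv\frac12$ shows. Also, the order of the supremum and the infimum cannot be reversed. To see this we need the following auxiliary fact, which is proved in \ref{app}.

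\begin{lem}\label{lem:stretch}
For every FSMC and all $0<\epsilon<\epsilon'<1$,
\[
\limsup_{n}\frac1n\log M^*(n,\epsilon)\le\liminf_n\frac1n\log M^*(n,\epsilon').
\]
\end{lem}

\begin{thm}\label{thm:sharp}
(a) Given $\X,\Y,\St$ and the initial state, there is a computable array of closed FLCs $F_{k,m}$ such that $C(W)=\inf_k\sup_mF_{k,m}(W)$ for every FSMC $W$ with these data.

(b) A real number is the capacity of a rational FSMC if and only if it is a non-negative $\Pi_2$ real.
\end{thm}
\begin{proof}
For $k\ge2$ put $a_k=\sup_{n\ge k}\frac1n\log M^*(n,1/k)$. These numbers are finite, non-increasing and at least $C(W)$. For each $\epsilon<\frac12$, Lemma \ref{lem:stretch} gives
\[
\lim_ka_k\le\limsup_n\frac1n\log M^*(n,\epsilon)\le\liminf_n\frac1n\log M^*(n,2\epsilon).
\]
Hence $a_k\downarrow C(W)$.

(a) Let $m$ enumerate all codes, that is, encoders with decoders, of length at least $k$. Suppose that the $m$-th code has length $n$ and $M$ messages. Its error probability $P_e(W)$ is a polynomial in $W$. Let $F_{k,m}$ consist of $R\le\frac1n\log M$ and $P_e(W)\le1/k$. Then $\sup_mF_{k,m}(W)=\min\{a_k,\log|\Y|\}$, and this decreases to $C(W)$.

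(b) If $W$ is rational, the same enumeration shows that $\{(k,r):r\in\mathbb Q,\ r<a_k\}$ is c.e. So $C(W)$ is a $\Pi_2$ real by Lemma \ref{lem:num}(a). The other direction is Theorem \ref{thm:real}.
\end{proof}

\section{Recapitulation, discussions and research directions}

\subsection{Recapitulation}

In the channels of Section \ref{sec:chan}, the transmitter must reset many times in order to average out the outcomes $\on$ and $\off$. Each attempt carries a risk of permanent failure, and reliability forces this risk towards zero. The capacity is thus an upper limit of rates, taken as the risk tends to zero. This yields every non-negative $\Pi_2$ real as a capacity. It also yields a single channel with no computable sup--inf characterization, and a nine-state family with none at all.

\subsection{Discussions and research directions}

\begin{itemize}
\item The channels in Theorems \ref{thm:single} and \ref{thm:nine} are not indecomposable, and this is unavoidable. For an indecomposable FSMC the capacity is a limit of normalized maximal mutual informations \cite{Gal}, which is a computable sup--inf characterization.

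\item Our auxiliary random variables take finitely many values, although no bound is placed on their number. Li \cite{Li} characterizes the capacities of a general class of networks, including finite-state Markov channels, by first-order formulas with alternating quantifiers over countably valued random variables. Our results do not apply to that language.

\item The proof of Lemma \ref{lem:top} uses only that each $F_{k,m}$ is definable in an o-minimal expansion of the real field. So Theorem \ref{thm:nine} remains true if the $F_{k,m}$ contain strict inequalities, products of mutual informations, R\'enyi entropies, or alternating maxima and minima over distributions on fixed finite alphabets.

\item The number of states in Theorem \ref{thm:single} comes from a Diophantine representation, and we have not estimated it. We do not know the least number of states for which Theorem \ref{thm:single} or Theorem \ref{thm:nine} holds.
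\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:stretch}}\label{app}

We take one long good code, and lengthen one of its codewords by repeating a few of its blocks with fresh data. The argument is in the spirit of results on long-run average rewards under partial observation \cite{RSV,CSZ}. It uses threshold arguments as in \cite{VH}, and a partition in the style of image-size arguments \cite{CK}. The lemma serves here only as a tool, and we make no claim of priority for it.

We may assume $|\X|\ge2$, since otherwise $M^*(n,\epsilon)$ is bounded in $n$. Put $\chi=\log|\X|$, $\sigma=|\St|$ and $B=2^{\sigma^2}$. For an input word $x$, let $T_x$ be its state transition matrix, and let $[x]$ be the set of positions of the positive entries of $T_x$. There are at most $B$ such patterns, and $[xx']$ is determined by $[x]$ and $[x']$. Total variation distance is written $\|\cdot\|$.

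A word split as $uvz$ is \emph{$\eta$-repeatable at} a state $s$ if
\begin{enumerate}
\item[(i)] $[uvzw]=[u]$ for some word $w$, and
\item[(ii)] $\|T_v(s',\cdot)-T_{uv}(s,\cdot)\|\le\eta$ whenever $T_u(s,s')>0$.
\end{enumerate}
A shortest $w$ in (i) has length less than $B$, since its prefixes have distinct patterns.

\begin{lem}\label{lem:rep}
Given $0<\eta<1$ and an integer $\ell_0\ge1$, there is a finite set $\mathcal L$ of integers $\ge\ell_0$ with the following property. Let $n$ be a positive multiple of all the elements of $\mathcal L$, and let an infinite input sequence be chosen at random, without feedback. Then there are $\ell\in\mathcal L$ and integers $a,b,t_0\ge0$, with $a+b\le\eta\ell$ and $t_0<\ell$, for which the following holds. Cut the inputs at times $t_0+1,\ldots,t_0+n$ into blocks of length $\ell$, and split each block as $uvz$ with $|u|=a$, $|v|=b$. Then a uniformly chosen block is $\eta$-repeatable at its starting state with probability at least $1-\eta$.
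\end{lem}
\begin{proof}
Let $\omega$ be the least positive entry of the matrices $T_x$, $x\in\X$. Take an integer $J\ge2B/\eta$ and put $a_0=\ell_0$. For $0\le r<J$, choose positive integers
\[
N_r\ge\frac{4\log\sigma}{\omega^{a_r}\eta^3},\qquad a_{r+1}\ge\frac{N_ra_r}{\eta}.
\]
Let $\mathcal L=\{a_1,\ldots,a_J\}$. Choose $r$ uniformly in $\{0,\ldots,J-1\}$, then $i$ uniformly in $\{0,\ldots,N_r-1\}$, and independently $t$ uniformly in $\{0,\ldots,n-1\}$. Put $a=a_r$, $b=ia_r$ and $\ell=a_{r+1}$, so that $a+b\le\eta\ell$. Fix the input sequence $x$, and consider the block $x_{t+1}\cdots x_{t+\ell}$.

For fixed $t$, the sets $\{[x_{t+1}\cdots x_{t+a_r}w]:w\in\X^*\}$ decrease with $r$ and have at most $B$ elements. When the sets with indices $r$ and $r+1$ are equal, (i) holds. So (i) fails with probability at most $B/J\le\eta/2$.

Now fix $r$, and put $g(i)=\frac1n\sum_{t<n}H(S_{t+ia}|S_t)\in[0,\log\sigma]$. The states form a Markov chain, so
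\[
I(S_{t+a};S_{t+a+b}|S_t)=H(S_{t+a+b}|S_t)-H(S_{t+a+b}|S_{t+a}).
\]
The average of this over $t$ is at most $g(i+1)-g(i)+\frac an\log\sigma$. Since $n\ge N_ra$, its average over $t$ and $i$ is at most $2(\log\sigma)/N_r\le\omega^a\eta^3/2$. On the other hand, the same mutual information equals
\[
\sum_{s,s'}\Pr(S_t=s)\,T_u(s,s')\,D\big(T_v(s',\cdot)\,\|\,T_{uv}(s,\cdot)\big).
\]
By Pinsker's inequality this is at least $\omega^a\eta^2\Pr(\text{(ii) fails at }S_t)$. So (ii) fails with probability at most $\eta/2$.

Finally, average over the input, and write $t=t_0+j\ell$ with $0\le t_0<\ell$. Given $r$ and $i$, the variables $t_0$ and $j$ are independent and uniform. Some choice of $(r,i,t_0)$ therefore has failure probability at most $\eta$.
\end{proof}

\begin{lem}\label{lem:part}
Let a finite set $\Omega$ be coloured with $c$ colours, and put $d=\lceil\log|\Omega|\rceil+1$. Let $V_s$, $s\in\St$, be channels from $\Omega$ to a finite set. There are a partition of $\Omega$ into monochromatic parts and an output distribution $Q$ such that
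\[
D(V_s(\cdot|x)\,\|\,Q)\le I_s(x)+1+\log(c\,\sigma\,d^{2\sigma+1})\qquad\text{for all }x,s .
\]
Here $I_s(x)$ is the mutual information across $V_s$ when the input is uniform on the part containing $x$.
\end{lem}
\begin{proof}
Put $\Gamma=d^\sigma$, and treat each colour separately. Let $\Omega'$ be the set of elements of this colour which are not yet assigned to a part. Let $Q'_s$ be the output distribution of $V_s$ under the uniform input on $\Omega'$. For $x\in\Omega'$ we have $0\le D(V_s(\cdot|x)\|Q'_s)\le\log|\Omega|$. Sort $\Omega'$ by the integer parts of these $\sigma$ numbers. Take a largest class $\Omega''$ as the next part, so that $|\Omega''|\ge|\Omega'|/\Gamma$. Its output distributions satisfy $Q''_s\le\Gamma Q'_s$. Thus, for $x\in\Omega''$,
\begin{align*}
I_s(x)&=\frac1{|\Omega''|}\sum_{x'\in\Omega''}D(V_s(\cdot|x')\|Q'_s)-D(Q''_s\|Q'_s)\\
&\ge D(V_s(\cdot|x)\|Q'_s)-1-\log\Gamma .
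\end{align*}
Each colour is exhausted within $\Gamma d$ steps, because $(1-1/\Gamma)^{\Gamma d}|\Omega|<1$. Let $Q$ be the average of all the distributions $Q'_s$ which were used. There are at most $c\sigma\Gamma d$ of them, so replacing $Q'_s$ by $Q$ increases a divergence by at most $\log(c\sigma\Gamma d)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stretch}]
We may assume that the left side is positive. Let $R>0$ be smaller than it. Fix $\delta>0$ with $11\delta<R$ and $\epsilon+5\delta<\epsilon'$. Choose an integer $K\ge\chi^2/\delta^3$. Then choose $\eta>0$ with $\eta\max\{K,\chi,\log|\Y|\}\le\delta$. Then choose $\ell_0$ such that
\[
B+\log\big(B\sigma(\ell\chi+2)^{2\sigma+1}\big)\le\delta\ell\qquad\text{for all }\ell\ge\ell_0 .
\]
Let $\mathcal L$ be given by Lemma \ref{lem:rep}. By monotonicity, $M^*(n,\epsilon)\ge2^{nR}$ for arbitrarily large common multiples $n$ of the elements of $\mathcal L$. Take such a code, and extend its codewords indefinitely by a fixed letter. Apply Lemma \ref{lem:rep} to a uniformly chosen codeword, to get $\ell,a,b,t_0$ and $m=n/\ell$ blocks.

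\emph{Step 1: the blocks carry the rate.} Let $X_j$ be the $j$-th block, $S^{(j)}$ its starting state, and $Y_j$ the output during its last $\ell-a-b$ letters. Let $V_s(\cdot|x)$ be the law of this output when the block is $x$ and the starting state is $s$. Colour each $x=uvz\in\X^\ell$ by $(u,v,[z])$. There are at most $2^{\delta\ell}B$ colours. Lemma \ref{lem:part} gives a partition and a distribution $Q$, depending only on $(\ell,a,b)$, with
\begin{equation}\label{eq:div}
D(V_s(\cdot|x)\|Q)\le I_s(x)+2\delta\ell .
\end{equation}
Put $\iota=\sum_j\log\big(V_{S^{(j)}}(Y_j|X_j)/Q(Y_j)\big)$. Given the codeword, the joint probability of an output word of length $t_0+n$ and of starting states $s_1,\ldots,s_m$ is at most $\prod_jV_{s_j}(y_j|x_j)$. Summing over the disjoint decoding sets and over the states gives
\[
\Pr\big(\text{correct decoding},\ \iota\le n(R-3\delta)\big)\le2^{-3\delta n}\sigma^m|\Y|^{t_0+\eta n}\le2^{-\delta n}|\Y|^{\ell}.
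\]
Given the message and the history up to the start of block $j$, the $j$-th term of $\iota$ has mean $D(V_{S^{(j)}}(\cdot|X_j)\|Q)$. The terms are almost surely bounded, uniformly in $n$, because only finitely many triples $(\ell,a,b)$ occur. By Chebyshev's inequality for martingale differences, the probability that $\iota$ exceeds the sum of these means by $\delta n$ tends to $0$. Using \eqref{eq:div}, we can therefore fix $n$ so large that $K^2/m\le\delta$ and
\[
\Pr\Big(\frac1m\sum_jI_{S^{(j)}}(X_j)\ge\ell(R-6\delta)\Big)\ge1-\epsilon-\delta .
\]

\emph{Step 2: sampling $K$ blocks.} Choose $K$ block indices independently and uniformly. Each of the following three events has probability at most $\delta$:
\begin{itemize}
\item two of the indices coincide;
\item some sampled block is not $\eta$-repeatable at its starting state;
\item the sample mean of the numbers $I_{S^{(j)}}(X_j)\in[0,\ell\chi]$ differs from their full mean by more than $\delta\ell$.
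\end{itemize}
By averaging, we can fix one codeword and $K$ of its blocks at distinct positions, written $x_i=u_iv_iz_i$ in order of occurrence, with the following property. When this codeword is sent, the $K$ starting states lie with probability at least $1-\epsilon-4\delta$ in the set $G$ of those $(s_1,\ldots,s_K)$ for which
\[
\text{each }x_i\text{ is $\eta$-repeatable at }s_i\qquad\text{and}\qquad\sum_iI_{s_i}(x_i)\ge K\ell(R-7\delta).
\]
In particular $G$ is non-empty. So there are words $w_i$ with $|w_i|<B$ and $[x_iw_i]=[u_i]$.

\emph{Step 3: lengthening.} Keep the first $t_0+n$ letters of this codeword, and replace each $x_i$ by
\[
u_i\,(v_iZ_{i,1}w_i)\cdots(v_iZ_{i,L}w_i)\,v_iz_i .
\]
Here the words $u_iv_iZ_{i,l}$ are independent, and uniform on the part containing $x_i$. The total length is an affine function of $L$, and is at most $t_0+n+LK\ell(1+\delta)$.

Suppose that this lengthened block starts in a state $s$ at which $x_i$ is $\eta$-repeatable. Since $[Z_{i,l}]=[z_i]$, the word $u_i$ followed by any number of the bracketed loops has pattern $[u_i]$. So each copy of $v_i$ starts in a state $s'$ with $T_{u_i}(s,s')>0$. By (ii), given the history before that copy, the law of the state after it is within $\eta$ of $T_{u_iv_i}(s,\cdot)$. This has two consequences.

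First, the law of the state at the end of the lengthened block is within $\eta$ of $T_{x_i}(s,\cdot)$. Couple the original and the lengthened state sequences block by block. The probability that the original starting states lie in $G$ and the new ones differ from them is at most $K\eta$. So the new starting states lie in $G$ with probability at least $1-\epsilon-5\delta$.

Second, let $Y_{i,l}$ be the output during $Z_{i,l}$. Given $Z_{i,l}$ and the history before its loop, the law of $Y_{i,l}$ is within $\eta$ of $V_s(\cdot|u_iv_iZ_{i,l})$.

\emph{Step 4: decoding.} Let $Q_{i,s}$ be the output distribution of $V_s$ under the uniform input on the part containing $x_i$. With $0/0$ read as $0$, put
\[
g_{i,s}(z,y)=\log\Big(\frac12+\frac{V_s(y|u_iv_iz)}{2\,Q_{i,s}(y)}\Big)\in[-1,\ell\chi].
\]
In the situation of Step 3, the mean of $g_{i,s}(Z_{i,l},Y_{i,l})$, given the history before the loop, is at least
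\[
I_s(x_i)-1-\eta(1+\ell\chi)\ge I_s(x_i)-2\delta\ell .
\]
Also, $\mathbb E\,2^{g_{i,s}(Z_{i,l},y)}\le1$ for every $s$ and every fixed $y$.

Draw $\lfloor2^{LK\ell(R-11\delta)}\rfloor$ independent codewords as in Step 3. A codeword passes if, for some $(s_1,\ldots,s_K)\in\St^K$,
\[
\sum_{i,l}g_{i,s_i}(Z_{i,l},Y_{i,l})\ge LK\ell(R-10\delta).
\]
The decoder looks for a unique codeword which passes. Use the actual starting states, and Chebyshev's inequality for martingale differences. This shows that the transmitted codeword passes with probability at least $1-\epsilon-5\delta-o(1)$ as $L\to\infty$. Any other codeword is independent of the output, so by Markov's inequality it passes with probability at most $\sigma^K2^{-LK\ell(R-10\delta)}$. The expected error probability is therefore below $\epsilon'$ for all large $L$. By the monotonicity of $M^*$,
\[
\liminf_{n'\to\infty}\frac1{n'}\log M^*(n',\epsilon')\ge\frac{R-11\delta}{1+\delta}.
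\]
Let $\delta\downarrow0$, and then let $R$ increase to the left side of the lemma.
\end{proof}

\end{document}
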